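# Frequency-Modulated Features: Moment Matching of Any Fixed Order at the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching the first two moments of the sampled frequencies lowers the asymptotic variance of random Fourier features for the Gaussian kernel. We ask how many features are needed to match a kernel on $\mathbb R^d$ exactly to a fixed order $2k+1$, around every point at once. Order $d^k$ is necessary. For Fourier features, attaining this order is a problem in positive cubature that, to our knowledge, is open for $k\ge4$. We attain it for every fixed $k$ with features whose phases are sums of sinusoids. The construction covers the Gaussian kernel and, under moment and nondegeneracy conditions, Gaussian scale mixtures and infinitely divisible product kernels. For the Gaussian kernel we also determine the best mean squared error over all random maps into $\mathbb R^m$. On pairs within distance $r\le1$, and for $C_kd^k\le m\le d^{k+1}/C_k$, it is $r^{4k+4}/m$ up to constants depending only on $k$. One data-independent sampler attains this for all such $r$, with evaluation time $O(d^2+m\log d)$.

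## 1 Introduction

Random features make kernel methods scalable by replacing a shift-invariant kernel $K(\mathbf x-\mathbf y)$ with an inner product $\langle \mathbf Q(\mathbf x),\mathbf Q(\mathbf y)\rangle$ in $m$ dimensions (Rahimi and Recht 2007). The cost of every later step grows with $m$, so the basic question is how small $m$ can be at a given accuracy.

Shen, Yang, and Wang (2017) approach this question through moments. They adjust the sampled frequencies to have exactly the right mean and covariance. For the Gaussian kernel, the resulting estimator is asymptotically equivalent to the optimal control variate estimator on two moments. With $\mathbf c=\mathbf x-\mathbf y$ and $m$ complex features, the variance of the latter is

$$\frac1m\Big(1-e^{-\|\mathbf c\|^2}\big(1+\|\mathbf c\|^2+\tfrac12\|\mathbf c\|^4\big)\Big).$$

Their point is that control variates do not directly give an inner product, while moment matching does.

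Control variates can cancel any number of terms in the expansion of the error around $\mathbf c=\mathbf 0$. What does it cost to do the same inside an inner product? A rank count shows that cancelling all terms through degree $2k+1$ takes at least $\binom{d+k}{k}$ features. A Fourier map does this exactly when its frequencies form a cubature rule with positive weights. For general $k$, the best published rules we know of have $O(d^{2k-1})$ nodes (Kuperberg 2006a), nearly the square of the lower bound.

We close this gap for feature maps. Our features are the cosines and sines of phases

$$\Theta(\mathbf x)=\sum_{j=1}^d\sum_{l=1}^M a_l\cos(\omega_lx_j+\varphi_{jl}),$$

where $M$ does not depend on $d$. The fixed numbers $a_l,\omega_l$ determine the shape of the kernel. Only the angles $\varphi_{jl}$ change from one feature to the next, and angles can be sampled at the optimal size with a classical code. For fixed $k$ we prove three results.

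- Matching to order $2k+1$ on all of $\mathbb R^d$ takes $\Theta(d^k)$ features, for the Gaussian kernel and two larger classes of smooth kernels (Theorem 2).
- For the Gaussian kernel, and $m$ between $Cd^k$ and any fixed power of $d$, the mean squared error is $O(\min\{1,\|\mathbf c\|^{4k+4}\}/m)$ at every pair (Theorem 3).
- For $Cd^k\le m\le d^{k+1}/C$, no random feature map improves on this by more than a constant factor, in the worst case over pairs within a distance $r\le1$ (Theorem 4 and Corollary 1).

## 2 Background and Related Work

We first relate moment matching to cubature and record the classical facts used in the proofs. We then review earlier work.

### Moment Matching and Cubature

All kernels below are real and satisfy $K(\mathbf 0)=1$. The Gaussian kernel is $K(\mathbf c)=e^{-\|\mathbf c\|^2/2}$, so distances are measured in band widths. By Bochner's theorem, $K(\mathbf c)=\mathbb E\cos(\mathbf w^\top\mathbf c)$ for a symmetric random frequency $\mathbf w$.

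A Fourier feature map has an inner product $\sum_i\lambda_i\cos(\mathbf w_i^\top\mathbf c)$ with $\lambda_i>0$. For a smooth kernel, its Taylor expansion agrees with that of $K$ through degree $2k+1$ precisely when the nodes $\pm\mathbf w_i$, with weights $\lambda_i/2$, reproduce the moments of $\mathbf w$ through that degree.

**Theorem 0** (Watson 1944 for (a) and (b); Wooley 1996 for (c)).

(a) *For real $\rho,\alpha,a,u$, the Bessel functions satisfy*

$$e^{\mathrm i\rho\sin\alpha}=\sum_{n\in\mathbb Z}J_n(\rho)e^{\mathrm in\alpha},\qquad J_0\big(2a\sin\tfrac u2\big)=\sum_{n\in\mathbb Z}J_n(a)^2e^{\mathrm inu}.$$

*Also $\sum_nJ_n(\rho)^2=1$, $J_n(-\rho)=(-1)^nJ_n(\rho)$, and $|J_n(\rho)|\le(|\rho|/2)^{|n|}/|n|!$.*

(b) *We have $J_0(z)=\prod_{n\ge1}(1-z^2/z_n^2)$, where the positive zeros satisfy $z_1<2.405$ and $z_n>(n-\frac14)\pi$.*

(c) *A system of $k$ polynomial equations in $k$ unknowns over $\mathbb F_p$, of degrees $d_1,\dots,d_k$, has at most $d_1\cdots d_k$ solutions with nonzero Jacobian determinant.*

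### Related Work

Besides moment matching, variance reduction for random features includes orthogonal frequencies (Yu et al. 2016) and couplings found by optimal transport (Reid et al. 2025). Dao, De Sa, and Ré (2017) and Munkhoeva et al. (2018) build features from polynomially exact quadrature. Mahabadi, Silwal, and Wagner (2026) obtain nearly Monte Carlo concentration in near-linear time.

Taylor features use $\binom{d+k}{k}$ coordinates (Cotter, Keshet, and Srebro 2011). Their accuracy, however, is tied to the center of the expansion.

In cubature, $O(d^k)$ nodes suffice for degree $2k+1$ if weights may be negative (Novak and Ritter 1999; Dillon 2026). Such rules do not define feature maps. With positive weights, the optimal order is known for $k\le2$ (see Kuperberg 2006a) and for $k=3$ (Bondarenko and Mitin 2026). Dillon (2026) shows how to pass between spherical and Gaussian rules, and raises the positive-weight question for general $k$.

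We borrow several ingredients. Our array of angles comes from Berlekamp's (1968) codes for the Lee metric. Kuperberg (2006b) showed that trigonometric cubature of degree $2k+1$ needs only $O(d^k)$ nodes, and Kuperberg (2006a) combined codes with convolution factorizations of one-dimensional rules. The random shift is due to Cranley and Patterson (1976). Correcting an embedding by adding oscillations goes back to Nash (1956), and Wagner (2026) places a nonlinear embedding before a Fourier layer to gain speed. Our error lower bound uses the trace-rank inequality, as in Alon (2009).

The new step is Theorem 1: finitely many modulations reproduce any fixed number of Gaussian moments exactly.

## 3 Methodology

This section gives the algorithm, states its guarantees, and discusses their scope. Section 4 contains all proofs.

### Moment Matching by Modulation

Fix $k\ge1$ and positive numbers $(a_l,\omega_l)_{l=1}^M$. Define

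$$h(u)=\prod_{l=1}^MJ_0\Big(2a_l\sin\frac{\omega_lu}2\Big),\qquad H(\mathbf c)=\prod_{j=1}^dh(c_j).\tag{1}$$

If the angles $\varphi_{jl}$ were independent and uniform, the mean of $\cos(\Theta(\mathbf x)-\Theta(\mathbf y))$ would be $H(\mathbf x-\mathbf y)$. The algorithm replaces independent angles with a small array.

Index the $N=dM$ pairs $(j,l)$ by $i$. Choose a prime $p$ with

$$\max\{4N,2k+2\}<p\le2\max\{4N,2k+2\},$$

and put $\gamma(\xi)=(\xi,\xi^3,\dots,\xi^{2k-1})\in\mathbb F_p^k$.

---

**Algorithm 1** One Block of Frequency-Modulated Features

1. **Inputs:** dimension $d$, order $k$, parameters $(a_l,\omega_l)_{l=1}^M$.
2. Draw labels $\xi_1,\dots,\xi_N$ uniformly without replacement from $\{1,\dots,(p-1)/2\}$.
3. Independently draw uniform shifts $\vartheta_1,\dots,\vartheta_N\in[0,2\pi)$.
4. For each $\mathbf s\in\mathbb F_p^k$, set
$$\Theta_{\mathbf s}(\mathbf x)=\sum_{i=(j,l)}a_l\cos\Big(\omega_lx_j+\vartheta_i+\frac{2\pi}p\,\mathbf s^\top\gamma(\xi_i)\Big).$$
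5. **Output:** $\mathbf Z(\mathbf x)=p^{-k/2}\big(\cos\Theta_{\mathbf s}(\mathbf x),\sin\Theta_{\mathbf s}(\mathbf x)\big)_{\mathbf s}\in\mathbb R^{2p^k}$.

---

Step 4 is the real part of one discrete Fourier transform on $\mathbb F_p^k$. A block therefore costs $O(p^k\log p)$ arithmetic operations and trigonometric evaluations.

For the Gaussian kernel and a budget $m\ge2p^k$, take $B=\lfloor m/(2p^k)\rfloor$ independent blocks and an independent, uniformly random orthogonal matrix $O$. Set

$$\mathbf Q(\mathbf x)=B^{-1/2}\big(\mathbf Z_1(O\mathbf x),\dots,\mathbf Z_B(O\mathbf x)\big),\tag{2}$$

padded with zeros to length $m$.

### Theoretical Analysis

**Definition 1.** A map $\mathbf Q:\mathbb R^d\to\mathbb R^m$ *matches $K$ to order $t$* if, for some finite $A$,

$$|\langle\mathbf Q(\mathbf x),\mathbf Q(\mathbf y)\rangle-K(\mathbf x-\mathbf y)|\le A\|\mathbf x-\mathbf y\|^{t+1}\quad\text{for all }\mathbf x,\mathbf y\in\mathbb R^d.$$

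For Fourier maps and smooth kernels, this is moment matching through degree $t$.

**Definition 2.** A function $\kappa$ on $\mathbb R$ is *$T$-admissible* if

$$\log\kappa(u)=-\frac{\sigma^2u^2}2-\int_0^\infty(1-\cos\omega u)\,d\nu(\omega),$$

where $\nu$ is a nonnegative measure on $(0,\infty)$ with $\int(\omega^2+\omega^{2T+2})\,d\nu<\infty$, and either $\sigma>0$ or $\nu$ has infinite support.

The Gaussian factor $e^{-u^2/2}$ and the Cauchy factor $(1+u^2)^{-1}$ are $T$-admissible for every $T$.

**Theorem 1.** *Let $T\ge1$ and let $\kappa$ be $T$-admissible. There are finitely many pairs $(a_l,\omega_l)$ and a constant $C$ such that the function $h$ in (1) satisfies*

$$|h(u)-\kappa(u)|\le C|u|^{2T+2}\quad\text{for all }u\in\mathbb R.$$

For example, the single pair $a^2=4/3$, $\omega^2=3/2$ matches the Gaussian factor through degree five.

**Theorem 2.** *Fix $k\ge1$. Let $K$ have one of the following forms:*

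(i) *$K(\mathbf c)=\prod_j\kappa(c_j)$, where $\kappa$ is $k$-admissible;*

(ii) *$K(\mathbf c)=\int e^{-v\|\mathbf c\|^2/2}d\mu(v)$, where $\mu$ is a probability measure on $(0,\infty)$ with a finite moment of order $k+1$.*

*There is a constant $C$, depending only on $k$ and on $\kappa$ or $\mu$, with the following property. For every $d$, some smooth map $\mathbf Q$ into the unit sphere of $\mathbb R^m$, with $m\le Cd^k$, satisfies*

$$|\langle\mathbf Q(\mathbf x),\mathbf Q(\mathbf y)\rangle-K(\mathbf x-\mathbf y)|\le Cd\,\|\mathbf x-\mathbf y\|^{2k+2}\quad\text{for all }\mathbf x,\mathbf y\in\mathbb R^d.\tag{3}$$

*Conversely, every map that matches $K$ to order $2k+1$ has $m\ge\binom{d+k}k$.*

Class (ii) includes the rational quadratic kernels and the Matérn kernels with smoothness parameter above $k+1$. In the remaining statements, $K$ is the Gaussian kernel.

**Theorem 3.** *Fix integers $k,L\ge1$. There are parameters $(a_l,\omega_l)$ and a constant $C=C(k,L)$ such that the following holds for all $d\ge2$ and $m\ge Cd^k$. Every realization of (2) satisfies (3) and can be evaluated in $C(d^2+m\log d)$ operations. Moreover, for all $\mathbf x,\mathbf y\in\mathbb R^d$,*

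$$\mathbb E\big|\langle\mathbf Q(\mathbf x),\mathbf Q(\mathbf y)\rangle-K(\mathbf x-\mathbf y)\big|^2\le C\min\{1,\|\mathbf x-\mathbf y\|^{4k+4}\}\Big(\frac1m+\frac1{d^L}\Big).$$

To compare with all other methods, define

$$\mathcal R(m,d,r)=\inf_{\mathbf Q}\ \sup_{\|\mathbf x-\mathbf y\|\le r}\mathbb E\big|\langle\mathbf Q(\mathbf x),\mathbf Q(\mathbf y)\rangle-K(\mathbf x-\mathbf y)\big|^2 .$$

The infimum runs over all random maps $\mathbf Q:\mathbb R^d\to\mathbb R^m$. They may be biased or discontinuous, and they may depend on $r$.

**Theorem 4.** *For every $k\ge0$ there is $c_k>0$ such that, for $0<r\le1$ and $1\le m\le\frac3{16}\binom d{k+1}$,*

$$\mathcal R(m,d,r)\ge c_k\,\frac{r^{4k+4}}{m+d^k}.$$

**Corollary 1.** *For every $k\ge0$ there is $C_k$ such that, for $0<r\le1$ and $C_kd^k\le m\le d^{k+1}/C_k$,*

$$\mathcal R(m,d,r)=\Theta_k\big(r^{4k+4}/m\big).$$

**Corollary 2.** *Fix an integer $L\ge1$, and let $d$ be sufficiently large in terms of $L$. For $0<r\le1$ and $\varepsilon>0$, put*

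$$m_0=\min_{k\ge0}\ \max\Big\{d^k,\ \frac{r^{4k+4}}{\varepsilon^2}\Big\}.$$

*If $m_0\le d^L$, then the least $m\ge1$ with $\mathcal R(m,d,r)\le\varepsilon^2$ is $\Theta_L(m_0)$.*

### Discussions

Modulation gives freedom that a linear phase lacks. A linear phase driven by a uniform angle contributes a factor $J_0(au)$, whose spectral law has negative fourth cumulant. Cumulants add, so no finite product of such factors is Gaussian to fourth order. For the modulated factor $J_0(2a\sin(u/2))$, every even cumulant beyond the second takes both signs as $a$ varies.

The saving can be polynomial in $d$. Take $r=d^{-1/4}$ and $\varepsilon^2=d^{-2k-1}$. Independent Fourier features need order $r^4/\varepsilon^2=d^{2k}$ coordinates, while Corollary 2 gives order $d^k$. When $r$ is constant and $m$ is polynomial in $d$, Corollary 2 shows that only constant factors can be saved.

The lower bound uses a single ball of diameter $r$, whereas the upper bound holds everywhere. Accuracy around all points therefore costs only a constant factor more than accuracy around one.

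The results have limits. We do not estimate $M$ or the constants as $k$ grows, and they may be large. The estimator has a small bias, which is the source of the term $d^{-L}$. The law of the error at a pair depends only on $\mathbf x-\mathbf y$, but a single realization need not be shift-invariant. In particular, we do not obtain a cubature rule.

## 4 Proofs

Unless stated otherwise, constants may depend on $k$, $L$, $T$ and the one-dimensional data, but not on $d$, $m$, $\mathbf x$ or $\mathbf y$.

### Matching in One Dimension

Let $b_q(a)$ be the coefficient of $u^{2q}$ in $\log J_0(2a\sin(u/2))$. We have

$$\log J_0(z)=-\frac{z^2}4-\frac{z^4}{64}-\frac{z^6}{576}-\cdots,$$

and every coefficient in this series is negative by Theorem 0(b). Hence $b_q$ is a polynomial of degree $q$ in $a^2$ with negative leading coefficient. Also $b_1(a)=-a^2/4$, and

$$b_q(a)=\frac{(-1)^qa^2}{2\,(2q)!}+O(a^4)\qquad(a\to0).\tag{4}$$

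**Lemma 1.** *For every $q\ge2$, the function $b_q$ takes both signs on $(0,\infty)$.*

*Proof.* It is negative for large $a$. For even $q$, it is positive for small $a$ by (4). For $q=3$,

$$b_3(a)=-\frac{a^2}{1440}+\frac{a^4}{384}-\frac{a^6}{576},\qquad b_3(1)=\frac1{5760}>0.$$

It remains to find a positive value when $q\ge5$. For $y>0$, let

$$f_y(u)=1-\frac{\sin^2(u/2)}{\cosh^2(y/2)}=\frac{\cosh y+\cos u}{\cosh y+1},$$

and let $F(y)$ be $\frac q2\pi^{2q}$ times the coefficient of $u^{2q}$ in $\log f_y$. We estimate $F$ in two ways.

First, $f_y$ is even and entire of order one, with simple zeros $\pm((2l+1)\pi\pm\mathrm iy)$ for $l\ge0$. Its Hadamard product gives

$$F(y)=-\operatorname{Re}\sum_{l\ge0}(2l+1+\mathrm iy/\pi)^{-2q}.\tag{5}$$

Second, $\log f_y(u)$ equals a constant plus $2\sum_{l\ge1}(-1)^{l+1}e^{-ly}\cos(lu)/l$. Apply $x^ne^{-x}/n!\le(2\pi n)^{-1/2}$ with $n=2q-1\ge9$. For $y>\pi$ this gives

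$$|F(y)|\le\frac\pi2\sum_{l\ge1}\frac{(\pi l)^{2q-1}}{(2q-1)!}e^{-ly}\le0.21\,\frac{e^\pi}{e^y-e^\pi}.\tag{6}$$

Now choose $y_1=\pi\tan(\pi/(2q))$ and $2a=z_1/\cosh(y_1/2)$. Define $y_n>0$ by $\cosh(y_n/2)=z_n/(2a)$. By Theorem 0(b),

$$J_0\big(2a\sin\tfrac u2\big)=\prod_{n\ge1}f_{y_n}(u),$$

with uniform convergence near $u=0$. Therefore $\frac q2\pi^{2q}b_q(a)=\sum_nF(y_n)$. Since $4\cosh^2(y_n/2)\ge4z_n^2/z_1^2$, we also have

$$e^{y_n}\ge6.8\,(n-\tfrac14)^2-3.\tag{7}$$

*The term $n=1$.* The choice of $y_1$ makes the first summand of (5) contribute $\cos^{2q}(\pi/(2q))$. This quantity increases with $q$, and $\cos^{10}(\pi/10)>0.605$. The other summands total at most $\sum_{l\ge1}(2l+1)^{-10}<10^{-4}$ in absolute value. So $F(y_1)>0.60$.

*The term $n=2$.* By (7), $e^{y_2}>17.8$, so $(y_2/\pi)^2>0.8$. Then (5) gives $|F(y_2)|\le1.8^{-5}+10^{-4}<0.06$.

*The terms $n\ge3$.* By (7) and $e^\pi<23.2$, we have $e^{y_n}-e^\pi\ge6.8(n-\frac94)(n+\frac74)>0$. The sum of the reciprocals telescopes, so (6) yields

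$$\sum_{n\ge3}|F(y_n)|\le\frac{0.21\cdot23.2}{6.8}\Big(\frac13+\frac17+\frac1{11}+\frac1{15}\Big)<0.46.$$

Altogether $\sum_nF(y_n)>0.60-0.06-0.46>0$. ∎

*Proof of Theorem 1.* Put $\mathbf v(a,\omega)=(\omega^{2q}b_q(a))_{q=1}^T$. Let $S\subset\mathbb R^T$ consist of all nonempty finite sums of these vectors with $a,\omega>0$. Its elements are the possible coefficient vectors of $\log h$. We show that the coefficient vector of $\log\kappa$ belongs to $S$.

*Step 1: $S$ has nonempty interior.* By (4), some $a$ has $b_q(a)\ne0$ for all $q\le T$. The map $(\omega_1^2,\dots,\omega_T^2)\mapsto\sum_l\mathbf v(a,\omega_l)$ has nonzero Jacobian at distinct $\omega_l$, by the Vandermonde formula.

*Step 2: the projection $S'$ of $S$ to coordinates $2,\dots,T$ is all of $\mathbb R^{T-1}$.* We may assume $T\ge2$. Let $\ell$ be a nonzero linear functional in these coordinates, and let $\ell_q$ be its first nonzero coefficient. Lemma 1 provides $a$ with $\ell_qb_q(a)<0$. Then $\ell(\mathbf v(a,\omega))<0$ for small $\omega$. So $S'$ lies in no closed half-space bounded by a hyperplane through the origin, and the convex cone it generates is $\mathbb R^{T-1}$.

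By Step 1, $S'$ contains a ball, say with center $\mathbf z$ and radius $\delta$. Write $-\mathbf z=\sum_i\lambda_i\mathbf v_i$ with finitely many $\mathbf v_i\in S'$ and $\lambda_i\ge0$. For each positive integer $n$, the set $S'$ contains the ball of radius $n\delta$ centered at $n\mathbf z+\sum_i\lfloor n\lambda_i\rfloor\mathbf v_i$. These centers stay bounded, which proves the claim.

*Step 3: $-\lambda\mathbf e_1$ is interior to $S$ for every $\lambda>0$.* Take an interior point of $S$. By Step 2, we can add an element of $S$ that cancels its coordinates $2,\dots,T$. The sum is interior, and its first coordinate is negative because $b_1<0$. Multiplying all frequencies by a common factor induces a linear automorphism that preserves $S$. This gives every $\lambda>0$.

*Step 4: the measure $\nu$.* Let $\mathbf g(\omega)=((-1)^q\omega^{2q}/(2q)!)_{q=1}^T$. By (4),

$$n\,\mathbf v\big(\sqrt{2\lambda/n},\omega\big)\to\lambda\,\mathbf g(\omega)\qquad(n\to\infty).$$

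Hence $\overline S$ contains the closed convex cone $\Gamma$ generated by the vectors $\mathbf g(\omega)$. Our target is $-\frac{\sigma^2}2\mathbf e_1+\bar{\mathbf g}$, where $\bar{\mathbf g}=\int\mathbf g\,d\nu\in\Gamma$. Since $S$ is closed under addition, an interior point of $S$ plus a point of $\overline S$ belongs to $S$. This settles the case $\sigma>0$.

If $\sigma=0$, then $\nu$ has infinite support, and $\bar{\mathbf g}$ is interior to $\Gamma$. Otherwise a supporting functional would give a nonzero polynomial in $\omega$ that vanishes on the support of $\nu$. So $\bar{\mathbf g}+\lambda\mathbf e_1\in\Gamma$ for some $\lambda>0$. The same argument now applies to $\bar{\mathbf g}=-\lambda\mathbf e_1+(\bar{\mathbf g}+\lambda\mathbf e_1)$.

We obtain $\log h-\log\kappa=O(u^{2T+2})$ near zero. Both $h$ and $\kappa$ are bounded by one, so the stated bound holds on all of $\mathbb R$. ∎

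Telescoping the products gives the form used below:

$$\Big|H(\mathbf c)-\prod_j\kappa(c_j)\Big|\le C\sum_j|c_j|^{2T+2}.\tag{8}$$

### The Array of Angles

Let $\Lambda=\{\mathbf n\in\mathbb Z^N:\sum_in_i\gamma(\xi_i)=\mathbf 0\text{ in }\mathbb F_p^k\}$. Part (a) of the next lemma is Berlekamp's argument.

**Lemma 2.** (a) *Every nonzero $\mathbf n\in\Lambda$ has $\|\mathbf n\|_1>2k$.*

(b) *For fixed $\mathbf n\not\equiv\mathbf 0\pmod p$, we have $\mathbb P(\mathbf n\in\Lambda)\le(2k-1)!!\,(5/p)^k$.*

*Proof.* (a) Suppose $\mathbf n\in\Lambda$ and $0<\|\mathbf n\|_1\le2k$. Form a list containing $|n_i|$ copies of $\operatorname{sign}(n_i)\xi_i$ for each $i$. Its power sums of degrees $1,3,\dots,2k-1$ vanish. Since $p>2k$, Newton's identities show inductively that its elementary symmetric functions of odd degree vanish. The monic polynomial with this list of roots is thus even or odd, so the list is closed under negation. This is impossible, because the labels are nonzero and distinct up to sign.

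(b) The squares $\xi_i^2$ are distinct and nonzero. Hence any $k$ or fewer of the vectors $\gamma(\xi_i)$ are linearly independent. If at most $k$ entries of $\mathbf n$ are nonzero modulo $p$, the probability is zero.

Otherwise choose $k$ such entries and condition on all other labels. The remaining labels are uniform over at least $((p-1)/2-N)^k\ge(p/5)^k$ tuples. Membership in $\Lambda$ imposes equations of degrees $1,3,\dots,2k-1$. Their Jacobian determinant, with products over the chosen entries, is

$$\pm(2k-1)!!\prod_in_i\prod_{i<i'}(\xi_i^2-\xi_{i'}^2)\ne0.$$

By Theorem 0(c), at most $(2k-1)!!$ tuples qualify. ∎

**Lemma 3.** *Let $\widehat K=\langle\mathbf Z(\mathbf x),\mathbf Z(\mathbf y)\rangle$ for one block, and let $\mathbf c=\mathbf x-\mathbf y$.*

(a) *Every realization satisfies $|\widehat K-H(\mathbf c)|\le Cd\|\mathbf c\|^{2k+2}$.*

(b) *We have $\mathbb E\widehat K=H(\mathbf c)$ and $\operatorname{Var}\widehat K\le Cp^{-k}\min\{1,\|\mathbf c\|^{4k+4}\}$.*

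*Proof.* For $i=(j,l)$, put

$$\rho_i=2a_l\sin\frac{\omega_lc_j}2,\qquad \alpha_i=\vartheta_i+\frac{\omega_l(x_j+y_j)}2 .$$

Then $\|\boldsymbol\rho\|\le C\|\mathbf c\|$. The angles $\alpha_i$ are independent, uniform, and independent of the labels. Define $\Delta(\boldsymbol\beta)=\sum_i\rho_i\sin\beta_i$ and $\beta_i(\mathbf s)=\alpha_i+2\pi\mathbf s^\top\gamma(\xi_i)/p$. The formula for a difference of cosines gives

$$\widehat K=p^{-k}\sum_{\mathbf s}\cos\Delta(\boldsymbol\beta(\mathbf s)).$$

By Theorem 0(a), the mean of $\cos\Delta$ over the whole torus is $\prod_iJ_0(\rho_i)=H(\mathbf c)$. The average of $e^{\mathrm i\mathbf n^\top\boldsymbol\beta(\mathbf s)}$ over $\mathbf s$ is $e^{\mathrm i\mathbf n^\top\boldsymbol\alpha}$ if $\mathbf n\in\Lambda$, and zero otherwise.

(a) By Lemma 2(a), each power $\Delta^q$ with $q\le2k$ has the same mean over the array as over the torus. On the torus, $\Delta$ is a sum of independent symmetric variables bounded by $|\rho_i|$. So the common mean of $\Delta^{2k}$ is at most $(2k-1)!!\,\|\boldsymbol\rho\|^{2k}$. Pointwise, $\Delta^2\le N\|\boldsymbol\rho\|^2$.

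The Taylor remainder of $\cos\Delta$ after degree $2k$ is at most $\Delta^{2k+2}/(2k+2)!$ in absolute value. Under either average it therefore contributes at most $CN\|\boldsymbol\rho\|^{2k+2}$. This proves (a).

(b) Write $J_{\mathbf n}=\prod_iJ_{n_i}(\rho_i)$. Theorem 0(a) gives the absolutely convergent expansion

$$\widehat K=\sum_{\mathbf n\in\Lambda,\ \|\mathbf n\|_1\text{ even}}J_{\mathbf n}\,e^{\mathrm i\mathbf n^\top\boldsymbol\alpha}.$$

Thus $\mathbb E\widehat K=J_{\mathbf 0}=H(\mathbf c)$. By Parseval's identity and Lemma 2,

$$\operatorname{Var}\widehat K\le\frac C{p^k}\sum_{\|\mathbf n\|_1\ge2k+2}J_{\mathbf n}^2+\sum_{\mathbf n\ne\mathbf 0,\ \mathbf n\equiv\mathbf 0\ (\mathrm{mod}\ p)}J_{\mathbf n}^2 .\tag{9}$$

Put $\zeta=\min\{1,\|\mathbf c\|\}$. For $n\ge1$ we have $J_n(\rho)^2+J_{-n}(\rho)^2\le(\rho^2/2)^n/n!$. The multinomial theorem then gives

$$\sum_{\|\mathbf n\|_1=q}J_{\mathbf n}^2\le\frac{(\|\boldsymbol\rho\|^2/2)^q}{q!}.$$

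Together with $\sum_{\mathbf n}J_{\mathbf n}^2=1$, this bounds the first sum in (9) by $C\zeta^{4k+4}$.

In the second sum, some $|n_i|\ge p$. There is a constant $D$ with $|\rho_i|/2\le D\zeta$ for all $i$. Since $p\ge2k+2$ and $N\le p$, this sum is at most

$$2N\sum_{n\ge p}\frac{(D\zeta)^{2n}}{(n!)^2}\le2p\,\zeta^{4k+4}\,e^{D^2}\frac{D^{2p}}{p!}\le\frac{C\zeta^{4k+4}}{p^k}.\qquad∎$$

### Exact Matching and Mean Squared Error

*Proof of Theorem 2.* In case (i), apply Theorem 1 with $T=k$ and take any realization of one block. It has $2p^k\le Cd^k$ coordinates. Lemma 3(a) and (8) give (3).

In case (ii), Carathéodory's theorem gives a probability measure $\sum_i\lambda_i\delta_{v_i}$ on $(0,\infty)$, with at most $k+1$ atoms, whose first $k$ moments are those of $\mu$. By Taylor's theorem, its Gaussian mixture differs from $K$ by at most $C\|\mathbf c\|^{2k+2}$. Concatenate the maps $\sqrt{\lambda_i}\,\mathbf Z(\sqrt{v_i}\,\mathbf x)$, where $\mathbf Z$ is the Gaussian map from case (i).

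For the converse we adapt the classical cubature bound (Stroud 1971). Fix $d$. For a multi-index $\alpha$ with $|\alpha|\le k$, let $D_\delta^\alpha$ be the forward difference quotient at the origin with step $\delta$. The Gram matrix of the vectors $D_\delta^\alpha\mathbf Q$ has rank at most $m$.

Replacing the inner product by $K$ changes each entry by $O(\delta^{2k+2-2k})$. By dominated convergence, the matrix therefore tends, as $\delta\to0$, to

$$\Big(\mathbb E\big[(\mathrm i\mathbf w)^\alpha\,\overline{(\mathrm i\mathbf w)^\beta}\,\big]\Big)_{|\alpha|,|\beta|\le k}.$$

In case (i), the coordinates of $\mathbf w$ are independent and have infinite support. In case (ii), $\mathbf w$ has a density. So no nonzero polynomial in $\mathbf w$ vanishes almost surely, and the limit has full rank $\binom{d+k}k$. ∎

*Proof of Theorem 3.* Apply Theorem 1 to $e^{-u^2/2}$ with $T=\max\{k,3L+4\}$. Since $K(O\mathbf c)=K(\mathbf c)$, Lemma 3(a) and (8) give (3) for every realization. Evaluation takes one matrix-vector product and $B$ Fourier transforms.

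Given $O$, the blocks are independent. By Lemma 3(b), the mean squared error is at most

$$\frac Cm\min\{1,\|\mathbf c\|^{4k+4}\}+\mathbb E|H(\mathbf u)-K(\mathbf c)|^2,\qquad\mathbf u=O\mathbf c.$$

It remains to bound the last term by $Cd^{-L}\min\{1,\|\mathbf c\|^{4k+4}\}$.

*Case $\|\mathbf c\|\le d^{2/5}$.* The vector $\mathbf u$ is uniform on a sphere, so $\mathbb E|u_j|^{4T+4}\le C\|\mathbf c\|^{4T+4}d^{-2T-2}$. By (8) and the Cauchy–Schwarz inequality,

$$\mathbb E|H(\mathbf u)-K(\mathbf c)|^2\le C\|\mathbf c\|^{4T+4}d^{-2T}.$$

This suffices when $\|\mathbf c\|\le1$. Otherwise it is at most $Cd^{(8-2T)/5}\le Cd^{-L}$.

*Case $\|\mathbf c\|>d^{2/5}$.* Both $H$ and $K$ are bounded by one, so we may assume that $d$ is large. Let $n=\lfloor\sqrt d\rfloor$ and $v=d/(d-n-2)$. The first $n$ coordinates of $\sqrt d\,\mathbf u/\|\mathbf c\|$ have density

$$\frac{\Gamma(d/2)}{\Gamma((d-n)/2)\,(\pi d)^{n/2}}\Big(1-\frac{\|\mathbf z\|^2}d\Big)_+^{(d-n-2)/2}\le(2\pi)^{-n/2}e^{-\|\mathbf z\|^2/(2v)}.$$

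Here we used $\Gamma(d/2)/\Gamma((d-n)/2)\le(d/2)^{n/2}$. The right side is $v^{n/2}=O(1)$ times the density of $\mathcal N(\mathbf 0,vI_n)$. Thus, for a standard normal $g$,

$$\mathbb EH(\mathbf u)^2\le C\big(\mathbb E\,h(\theta g)^2\big)^n,\qquad\theta^2=v\|\mathbf c\|^2/d\ge d^{-1/5}.$$

By Theorem 0(a), $h$ is the characteristic function of a symmetric random variable $W$. It is not constant, since $h''(0)=-1$. With an independent copy $W'$,

$$\mathbb E\,h(\theta g)^2=\mathbb E\,e^{-\theta^2(W-W')^2/2}\le1-\delta\min\{\theta^2,1\}$$

for some $\delta>0$, because the middle expression is convex and strictly decreasing in $\theta^2$. Hence $\mathbb EH(\mathbf u)^2\le Ce^{-\delta nd^{-1/5}}$. Also $K(\mathbf c)^2\le e^{-d^{4/5}}$. Both bounds are $O(d^{-L})$. ∎

### Optimality

*Proof of Theorem 4.* Suppose a random map has mean squared error at most $\varepsilon^2$ on all pairs within distance $r$. Restrict it to the cube $\{\pm r/(2\sqrt d)\}^d$, which has diameter $r$. Let $\mathbf K$ and $\widehat{\mathbf K}$ be the true and approximate Gram matrices, each divided by $2^d$, and put $\mathbf E=\widehat{\mathbf K}-\mathbf K$. Then

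$$\operatorname{rank}\widehat{\mathbf K}\le m,\qquad\mathbb E\|\mathbf E\|_F\le\varepsilon,\qquad\mathbb E|\operatorname{tr}\mathbf E|\le\varepsilon.$$

The matrix $\mathbf K$ is a tensor power of a $2\times2$ matrix. Its eigenvalues are $\eta^{|I|}(1-\eta)^{d-|I|}$ for $I\subseteq\{1,\dots,d\}$, where

$$\eta=\frac{1-e^{-r^2/(2d)}}2\in\Big[\frac{r^2}{8d},\frac{r^2}{4d}\Big].$$

Let $\Pi$ project onto the eigenvectors with $|I|>k$. The complementary projection has rank $n_0\le(k+1)d^k$. Since $(1-\eta)^d\ge3/4$, the trace $\tau=\operatorname{tr}(\Pi\mathbf K\Pi)$ satisfies

$$\tau\ge\frac34\binom d{k+1}\eta^{k+1}\ge\frac34\Big(\frac{r^2}{8(k+1)}\Big)^{k+1}.\tag{10}$$

Moreover, $\|\Pi\mathbf K\Pi\|_F^2\le\eta^{k+1}\tau$. A matrix of rank at most $m$ has trace at most $\sqrt m$ times its Frobenius norm. Therefore

$$\tau-|\operatorname{tr}\mathbf E|-\sqrt{n_0}\,\|\mathbf E\|_F\le\operatorname{tr}(\Pi\widehat{\mathbf K}\Pi)\le\sqrt m\,\Big(\|\mathbf E\|_F+\sqrt{\eta^{k+1}\tau}\Big).$$

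The hypothesis on $m$ and (10) give $m\eta^{k+1}\le\tau/4$. Taking expectations, we get $\tau/2\le(1+\sqrt{n_0}+\sqrt m)\,\varepsilon$. Squaring and using (10) completes the proof. ∎

*Proof of Corollary 1.* The lower bound is Theorem 4, once $C_k$ is large enough. For $k\ge1$, the upper bound is Theorem 3 with $L=k+1$. For $k=0$, use the cosines and sines of $\lfloor m/2\rfloor$ independent Gaussian frequencies. That estimator is unbiased, with variance $(1-e^{-\|\mathbf c\|^2})^2/(2\lfloor m/2\rfloor)$. ∎

*Proof of Corollary 2.* Put $V_j=r^{4j+4}/\varepsilon^2$, which is nonincreasing in $j$. Let $k$ be the least index with $V_k\le d^{k+1}$. Then $m_0=\max\{d^k,V_k\}$, and so $k\le L$.

For the upper bound, use Theorem 3 with $L+1$ in place of $L$, or independent frequencies if $k=0$. The error is at most $C\varepsilon^2V_k(1/m+d^{-L-1})$. This is at most $\varepsilon^2$ when $m\ge2Cm_0$ and $d\ge2C$.

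Conversely, suppose $\mathcal R(m,d,r)\le\varepsilon^2$. By Theorem 4 there is $c=c(L)>0$ such that

$$m+d^j\ge c\min\{d^{j+1},V_j\}\qquad(0\le j\le L).$$

If $k\ge1$, the choice $j=k-1$ gives $d^k=O(m)$ for large $d$. For $k=0$ this bound is trivial. The choice $j=k$ then gives $V_k=O(m)$. ∎

## 5 Conclusions and Discussions

Moment matching extends to every fixed order within the inner product framework, at the smallest possible exponent in the dimension, for the kernels of Theorem 2. For the Gaussian kernel, the same construction determines the required number of features up to constants, for distances at most one band width and budgets polynomial in a large dimension.

Three questions remain. The first is whether Fourier features can achieve the same exponent for $k\ge4$, which is the positive cubature problem. The second is how few modulations Theorem 1 needs as the order grows. The third is whether the method helps on practical data, since we have run no experiments.
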